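\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The statistical cost of quadratic scoring in nonparametric graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score matching fits a nonparametric pairwise Markov random field on the cube by solving a linear system, whereas maximum likelihood needs an intractable normalizing constant. We ask how much Kullback--Leibler accuracy is given up when both methods use Legendre series of growing degree. The answer is decided by the weight that removes the boundary terms. With the weight $x(1-x)$, the ratio of the two losses tends to one. With the weight $x^2(1-x)^2$ of \citet{jan18}, the ratio for a single variable and negligible bias converges in law to $1+\chi^2_2/4$, whatever the density. On a graph with an edge, this second weight has asymptotically efficient variance, but its worst-case rate with a prescribed truncation loses exactly half a derivative, and no level of the group penalty recovers it. Our comparison of asymptotic variances is uniform in the number of vertices for graphs of bounded degree. It holds at any fixed interaction strength, with no mixing or isoperimetric assumption.
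\end{abstract}

\section{Introduction}

A pairwise graphical model builds a joint density from functions of one and two variables. Expanding these functions in Legendre polynomials up to degree $m$ gives an exponential family whose maximum likelihood estimator (MLE) is accurate, but which in general cannot be normalized. \citet{jan18} avoids the normalizing constant with a weighted Hyv\"arinen score, which is quadratic in the coefficients. The edge selection guarantees obtained there are much weaker than those for the MLE, and the gap is attributed to the difficulty of estimating derivatives. Yet in that paper's density estimation experiment, on a known tree, score matching closes in on the MLE as the sample grows. This suggests a question: \emph{as the degree increases, what is the ratio of the Kullback--Leibler losses of the two estimators?}

In this work we answer the question for two weights: the squared weight $x^2(1-x)^2$ used by Janofsky, and the linear weight $x(1-x)$. The use of derivatives turns out to cost nothing to first order, since with the linear weight the ratio tends to one. The squared weight has a cost, which we determine. It multiplies the variance of a univariate fit by $3/2$, leaves the leading variance of a model with edges unchanged, and multiplies the worst-case squared bias by a factor of order $m$. The variance comparisons hold with constants that do not depend on the dimension, even when the model has long-range correlations.

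\section{Background}

\subsection{Pairwise Exponential Series}

We rescale the cube to $[-1,1]^d$ and take densities with respect to its uniform probability measure $\nu$. The inner product and norm of $L^2(\nu)$ are $(\cdot,\cdot)$ and $|\cdot|$, and $\phi_k$ is the orthonormal Legendre polynomial of degree $k$.

Let $G=(V,E)$ be a graph on $d$ vertices. A \emph{block} $b$ is a vertex $\{i\}$ or an edge $\{i,j\}$. Let $\cH_b$ be the space of square-integrable functions of $x_b$ that integrate to zero in each of their variables, and let $\cH=\bigoplus_b\cH_b$. We write $v=\sum_bv_b$ for $v\in\cH$. Let $\cV_m\subset\cH$ consist of the polynomials of degree at most $m$ in each variable, and let $\cV_\infty=\bigcup_m\cV_m$. The space $\cV_m$ has the orthonormal basis $\phi_k(x_i)$, $\phi_k(x_i)\phi_l(x_j)$, where $i\in V$, $\{i,j\}\in E$ and $1\le k,l\le m$. Its dimension is
\[
N=dm+|E|m^2 .
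\]

Put $p_v=e^v/\int e^v\,d\nu$. The data $X^1,\dots,X^n$ are i.i.d.\ from $p=p_f$, where $f\in\cH$. Components of $f$ may vanish, so $G$ need only contain the true graph. We write $\EE$ and $\Pn$ for the population and sample means, and
\[
\langle u,v\rangle=\operatorname{cov}_p(u,v),\qquad \|u\|^2=\operatorname{var}_p(u).
\]
This is the inner product of $L_0^2(p)$, the space $L^2(p)$ modulo constants. Let $P$ be the orthogonal projection of $L^2_0(p)$ onto $\cV_m$.

\subsection{Weighted Hyv\"arinen Scores}

Let $w_i=1-x_i^2$. For $\alpha\in\{1,2\}$ define
\[
\gamma_\alpha(u,v)=\sum_iw_i^\alpha\,\partial_iu\,\partial_iv,\qquad
D_\alpha v=-\sum_i\partial_i(w_i^\alpha\partial_iv),\qquad
L_\alpha v=D_\alpha v-\gamma_\alpha(f,v).
\]
Write $\cE_\alpha(u,v)=\EE\gamma_\alpha(u,v)$ and $\cE_\alpha(v)=\cE_\alpha(v,v)$. For $f,u\in C^1$ and polynomial $v$, integration by parts gives
\[
\EE L_\alpha v=0,\qquad \cE_\alpha(u,v)=\langle u,L_\alpha v\rangle .
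\]
The quadratic scoring rule
\[
h_\alpha(x,v)=\tfrac12\gamma_\alpha(v,v)(x)-D_\alpha v(x)
\]
therefore has expectation $\frac12\cE_\alpha(v-f)$, up to a constant. Apart from scaling, $h_2$ is the rule of \citet[Section 2.4]{jan18}. We call $\alpha=1$ the \emph{linear weight} and $\alpha=2$ the \emph{squared weight}.

The operator $\Lambda:=D_1$ is the sum of the Legendre operators $\Lambda_i=-\partial_iw_i\partial_i$, and $\Lambda_i\phi_k(x_i)=k(k+1)\phi_k(x_i)$. Thus $D_1$ preserves $\cV_m$, while $D_2$ maps $\cV_m$ into $\cV_{m+2}$.

\section{Previous Work}

Score matching is due to \citet{hyv05}, and boundary weights to \citet{hyv07}. General weights, including ones that vanish linearly, are studied by \citet{yu19} and \citet{liu22} in parametric models. \citet{barron91} analyze the exponential series MLE, and \citet{jan15,jan18} develops the pairwise Legendre model considered here. \citet{sri17} give rates for score matching in kernel exponential families. \citet{miy26} studies Kullback--Leibler rates for denoising score matching on the torus, where there is no boundary.

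The closest nonparametric result is that of \citet{fan26}. For pairwise polynomial and trigonometric sieves in fixed dimension, with a weight that vanishes quadratically, they bound the Kullback--Leibler loss by a bias term plus $O_p(m^4/n)$. Their proof passes from the weighted Fisher divergence to the Kullback--Leibler divergence by a Poincar\'e inequality, and they make no claim of optimality. For both of our weights we find the stochastic term exactly: on a graph with edges it is $(1+o_p(1))|E|m^2/(2n)$.

\citet{koehler22} bound the asymptotic covariance of score matching in terms of a Poincar\'e constant, and show that the method can be very inefficient when a sufficient statistic detects a sparse cut. \citet{pab23} prove efficiency up to polynomial factors for polynomial energies. \citet{nagai26} describe the loss of efficiency as the part of the estimating functions that falls outside the span of the likelihood scores. We estimate this part as the family grows.

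Two classical ideas enter the proofs. The population score matching fit is a Ritz projection. For the uniform density in one variable it is, up to a constant, the Jacobi partial sum with parameters $(\alpha-1,\alpha-1)$, and \citet{muck69} shows that these sums are uniformly bounded on unweighted $L^2$ only when $|\alpha-1|<1/2$. To measure the instability at $\alpha=2$ for general densities and graphs, we adapt the multiplier method of \citet{rellich40}, with the top polynomial degree playing the role of the boundary.

\section{Score Matching Estimator}

The score matching estimators and the MLE are
\[
\widehat f_\alpha=\operatorname*{argmin}_{v\in\cV_m}\Pn h_\alpha(\cdot,v),\qquad
\widetilde f=\operatorname*{argmax}_{v\in\cV_m}\Pn\log p_v .
\]
The regularized estimator of \citet{jan18} is
\[
\widehat f_{2,\lambda}=\operatorname*{argmin}_{v\in\cV_m}\Big\{\Pn h_2(\cdot,v)+\lambda\sum_b|v_b|\Big\}.
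\]
We measure the loss of $v$ by $\KL(v):=\KL(p\mid p_v)$.

For $g\in L_0^2(p)$, let $R_\alpha g\in\cV_m$ solve
\[
\cE_\alpha(R_\alpha g,v)=\langle g,L_\alpha v\rangle\qquad\text{for all }v\in\cV_m .
\]
Then $R_\alpha$ is a projection onto $\cV_m$, in general not orthogonal, and $R_\alpha f$ minimizes the population score. Let $\Sigma$, $\Gamma$ and $W$ be the matrices of the forms $\langle u,v\rangle$, $\cE_\alpha(u,v)$ and $\langle L_\alpha u,L_\alpha v\rangle$ in the Legendre basis. The \emph{effective dimension} is
\[
\cN_\alpha=\tr(\Sigma\Gamma^{-1}W\Gamma^{-1})=\|R_\alpha\|_{\HS}^2,
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. If $f\in\cV_m$ and $m$ is fixed, then $\Gamma^{-1}W\Gamma^{-1}$ is the asymptotic covariance of the estimated coefficients \citep{forbes15}. The limit law of $2n\KL(\widehat f_\alpha)$ then has mean $\cN_\alpha$. The corresponding mean for the MLE is $N$.

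\section{Main Results}

\subsection{Efficiency in Any Dimension}

\begin{assump}\label{local}
The graph has maximum degree at most $s$, and $f\in\cH$ is continuously differentiable with $\max_i\|\partial_if\|_\infty\le B$.
\end{assump}

\begin{thm}\label{effdim}
Under Assumption \ref{local} there is a constant $C$, depending only on $s$ and $B$, such that for all $d\ge1$ and $m\ge2$,
\[
0\le\cN_1-N\le Cd\log m,\qquad 0\le\cN_2-N\le Cdm\log^3m .
\]
\end{thm}

\begin{remark}
If $G$ has no isolated vertex, then $N\ge dm^2/2$. Both ratios $\cN_\alpha/N$ then tend to one as $m\to\infty$, uniformly in $d$, $G$ and $f$. Since $B$ is arbitrary, no decay of correlations is assumed, and no dimension-free Poincar\'e inequality for $p$. This is consistent with the lower bound of \citet{koehler22}, which adds a statistic adapted to a cut. Our statistics are all local.
\end{remark}

\subsection{Density Estimation with the Linear Weight}

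For the remaining results the graph is fixed and the degree grows with the sample size.

\begin{assump}\label{smooth}
For a fixed integer $r\ge3$ and a fixed $Q>0$, $f$ belongs to the Sobolev class
\[
\cF=\{f\in\cH:\|f_b\|_{W_2^r}\le Q\text{ for all }b\}.
\]
The truncation $m=m_n$ is deterministic, with $m\to\infty$ and $m^6\log m=o(n)$.
\end{assump}

All $o_p$ terms are uniform over $\cF$. The estimators exist and are unique with probability tending to one.

\begin{thm}\label{linear}
Under Assumption \ref{smooth}, let $\rho^2=\|f-Pf\|^2+N/n$. Then $\|\widehat f_1-\widetilde f\|=o_p(\rho)$, and
\[
2\KL(\widehat f_1)=(1+o_p(1))\rho^2,\qquad 2\KL(\widetilde f)=(1+o_p(1))\rho^2 .
\]
In particular $\KL(\widehat f_1)/\KL(\widetilde f)\to1$ in probability.
\end{thm}

\begin{remark}
We have $\|f-Pf\|^2=O(m^{-2r})$. If $E\ne\emptyset$, the choice $m\asymp n^{1/(2r+2)}$ gives the loss $O_p(n^{-r/(r+1)})$. This is the minimax rate already for a single bivariate density \citep{yang99}.
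\end{remark}

\subsection{Density Estimation with the Squared Weight}

First let $d=1$. Let $\pi_k$ be the orthonormal polynomials of $p$, with positive leading coefficients, and let $\theta_k=\langle f,\pi_k\rangle$.

\begin{thm}\label{onevar}
Let $d=1$ and suppose Assumption \ref{smooth} holds. Then $\cN_2=\frac32m+O(\sqrt m)$, and
\[
2\KL(\widehat f_2)=(1+o_p(1))\Big\{\rho^2+\frac{m}{4n}\sum_{j=1}^2\big(\sqrt n\,\theta_{m+j}+Z_j\big)^2\Big\},
\]
where $Z_j=\sqrt n\,\Pn\pi_{m+j}$ and $(Z_1,Z_2)$ converges in law to a standard normal vector. If moreover $n\|f-Pf\|^2\to0$, then
\[
\frac{\KL(\widehat f_2)}{\KL(\widetilde f)}\ \longrightarrow\ 1+\frac14\chi^2_2\qquad\text{in law.}
\]
\end{thm}

\begin{remark}
The last condition holds, for example, when $r\ge4$ and $m\asymp n^{1/7}$. The excess loss remains random because it lies in only two directions, the reproducing kernels at the two endpoints.

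At the uniform density on any graph, $R_2$ acts on each block separately. The vertex blocks alone then give $\cN_2-N\ge(\frac12-o(1))dm$. So the second bound of Theorem \ref{effdim} is sharp up to its logarithmic factor.
\end{remark}

\begin{thm}\label{squared}
Let $E\neq\emptyset$ and suppose Assumption \ref{smooth} holds. Then
\[
2\KL(\widehat f_2)=(1+o_p(1))\Big\{\|f-R_2f\|^2+\frac Nn\Big\},\qquad
\sup_{f\in\cF}\|f-R_2f\|^2\asymp m^{1-2r}.
\]
Furthermore, there are $c>0$ and a sequence of true functions in $\cF$ along which
\[
\mathbb{P}\Big(\inf_{\lambda\ge0}\KL(\widehat f_{2,\lambda})\ge c\Big(m^{1-2r}+\frac{m^2}{n}\Big)\Big)\to1 .
\]
\end{thm}

\begin{remark}
The best truncation is $m\asymp n^{1/(2r+1)}$, which gives the worst-case rate $n^{-(2r-1)/(2r+1)}$. This is the minimax rate with $r$ replaced by $r-\frac12$. The lower bound applies even when $\lambda$ is chosen with knowledge of the data and of the truth.
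\end{remark}

\section{Discussion}

For pairwise Legendre series, the normalizing constant can be avoided at no first-order statistical cost. It suffices to replace the squared weight by the linear weight, which leaves the form of the optimization problem unchanged. The squared weight behaves differently because its estimating equations involve the degrees $m+1$ and $m+2$. Signal and noise in those degrees can be amplified by a factor of order $\sqrt m$. The resulting noise is negligible beside the $m^2$ coefficients of an edge, but the resulting bias need not be.

The results have three limits. Theorem \ref{effdim} is uniform in $d$ but concerns the asymptotic variance, while the statements about realized losses keep $G$ fixed. The unfavorable density in Theorem \ref{squared} depends on $m$, so that theorem does not cover a truncation chosen from the data. Finally, we have treated density estimation and not edge selection.

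\section{Proofs: Effective Dimension}

In this section $c$, $C$ and all implied constants depend only on $s$ and $B$. Write $b\sim b'$ if two blocks intersect. Each block intersects at most $2s+1$ blocks. Changing $k$ coordinates changes $f$ by at most $2Bk$, so every $k$-dimensional marginal density of $p$ lies between $e^{-2Bk}$ and $e^{2Bk}$.

For $z\in\cV_\infty$, the derivative $\partial_iz$ depends on at most $s+1$ coordinates, and $D_\alpha$ maps the polynomials in each $\cH_b$ into $\cH_b$. Hence
\begin{equation}\label{basic}
\cE_\alpha(z)\asymp(z,D_\alpha z)=\sum_b(z_b,D_\alpha z_b),\qquad |z|^2\le4(z,D_2z)\le4(z,\Lambda z).
\end{equation}
The bound on $|z|^2$ follows from Hardy's inequality $\int_0^1(u-u(0))^2dt\le4\int_0^1(1-t)^2(u')^2dt$ and its reflection, applied in one variable of each block.

\begin{lem}\label{trace}
Let $\tau_\alpha$ be the sum of the reciprocal eigenvalues of the form $(z,D_\alpha z)$ on $(\cV_m,|\cdot|)$. Then $\tau_1\le Cd\log m$ and $\tau_2\le Cd\log^3m$.
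\end{lem}

\begin{proof}
If a vertex block has eigenvalues $a_1\le\dots\le a_m$, then an edge block has eigenvalues $a_k+a_l$. For $\alpha=1$ we have $a_k=k(k+1)$, which gives the first bound. For $\alpha=2$ it suffices to prove $a_k\ge ck^2/\log^2m$.

A univariate polynomial $u$ of degree at most $m$ satisfies $\|u\|_\infty\le(m+1)|u|$. At least half of $\int u^2dt$ therefore comes from $|t|\le1-\frac12(m+1)^{-2}$. Under the substitution $t=\tanh y$ this set becomes $[-\ell,\ell]$ with $\ell\le C\log m$. With $\omega=\operatorname{sech}^2y$, we have
\[
\int u^2dt=\int u^2\omega\,dy,\qquad\int(1-t^2)^2(u')^2dt=\int(\partial_yu)^2\omega\,dy .
\]
Cut $[-\ell,\ell]$ into $k$ equal intervals. Suppose that on each interval $I$, $u$ vanishes at the point where $\omega$ is largest. Since $\omega$ is unimodal, Cauchy--Schwarz gives $\int_Iu^2\omega\le(2\ell/k)^2\int_I(\partial_yu)^2\omega$. We have imposed $k$ linear constraints, so the min--max principle gives $a_{k+1}\ge k^2/(8\ell^2)$. Also $a_1\ge1/4$ by \eqref{basic}.
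\end{proof}

The covariance $\langle\cdot,\cdot\rangle$ need not be comparable to $(\cdot,\cdot)$ uniformly in $d$. The next lemma supplies a local substitute.

\begin{lem}\label{inner}
For a sufficiently large $K=K(s,B)$, the form
\[
[u,v]=\sum_{b\sim b'}\EE[u_bv_{b'}]+K(u,\Lambda^{-1}v)
\]
is an inner product on $\cV_\infty$ with $[u,u]\asymp|u|^2$. For $u,z\in\cV_\infty$,
\begin{equation}\label{compare}
\big|\cE_\alpha(z,u)-[D_\alpha z,u]\big|\le C\cE_\alpha(z)^{1/2}|u|,
\end{equation}
and the operator $\Psi=L_1\Lambda^{-1}$ satisfies
\begin{equation}\label{psi}
\|\Psi u\|\le C|u|,\qquad\|L_\alpha z-\Psi D_\alpha z\|\le C\cE_\alpha(z)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Disjoint blocks contribute nothing to $\cE_\alpha$, so
\[
\cE_\alpha(z,u)=\sum_{b\sim b'}\EE\big[(D_\alpha z_b-\gamma_\alpha(f,z_b))u_{b'}\big],\qquad
\EE\gamma_\alpha(f,z_b)^2\le C(z_b,D_\alpha z_b).
\]
For $y=\Lambda^{-1}D_\alpha z$ we have $(y,\Lambda y)=(y,D_\alpha z)\le(y,\Lambda y)^{1/2}(z,D_\alpha z)^{1/2}$, and thus
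\begin{equation}\label{ybound}
|y|^2\le(y,\Lambda y)\le(z,D_\alpha z).
\end{equation}
These facts prove \eqref{compare} for any fixed $K\ge0$. The upper bound on $[u,u]$ follows from Cauchy--Schwarz.

For the lower bound, put $z=\Lambda^{-1}u$ and expand
\[
\cE_1(z,u)=\sum_{i,j}\EE[w_i\,\partial_iz\,\partial_i\Lambda_jz].
\]
After integration by parts, the term with $j=i$ is
\[
\EE[(\Lambda_iz-w_i\,\partial_if\,\partial_iz)\Lambda_iz]\ge\tfrac12\EE(\Lambda_iz)^2-\tfrac12B^2\EE[w_i(\partial_iz)^2].
\]
A term with $j\ne i$ vanishes unless $\{i,j\}\in E$. In that case, with $g=\partial_iz$, it equals
\[
\EE[w_ig\Lambda_jg]=\EE\big[w_iw_j\{(\partial_jg)^2+g\,\partial_jf\,\partial_jg\}\big]\ge-\tfrac14B^2\EE[w_ig^2].
\]
Moreover $\sum_i\EE(\Lambda_iz)^2\ge c\sum_i|\Lambda_iz|^2\ge\frac c2|u|^2$. Therefore $\cE_1(z,u)\ge c|u|^2-C\cE_1(z)$. Combining this with \eqref{compare} for $K=0$ gives
\[
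\sum_{b\sim b'}\EE[u_bu_{b'}]\ge c|u|^2-C(u,\Lambda^{-1}u).
\]
We take $K$ larger than this last $C$.

Finally, a function of the form $L_\alpha z_b$ has conditional mean zero given the coordinates outside $b$, and depends only on $b$ and its neighbors. Two such functions are uncorrelated when their blocks are at distance more than one. The variance of a sum over blocks is thus at most $C$ times the sum of the variances. Apply this to
\[
\Psi u_b=u_b-\gamma_1(f,\Lambda^{-1}u_b),\qquad L_\alpha z_b-\Psi D_\alpha z_b=\gamma_1(f,y_b)-\gamma_\alpha(f,z_b),
\]
and use \eqref{ybound} to obtain \eqref{psi}.
\end{proof}

Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection onto $\cV_m$. Define the self-adjoint operator $A_\alpha$ on $(\cV_m,[\cdot,\cdot])$ by $[A_\alpha z,v]=\cE_\alpha(z,v)$. By \eqref{basic}, \eqref{compare} and the min--max principle,
\begin{equation}\label{Afacts}
|A_\alpha z-\Pi D_\alpha z|\le C\cE_\alpha(z)^{1/2},\qquad\cE_\alpha(z)\le C|A_\alpha z|^2,\qquad\tr A_\alpha^{-1}\le C\tau_\alpha .
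\end{equation}
The part of $D_\alpha z$ that leaves $\cV_m$ is $U_\alpha z=(I-\Pi)D_\alpha z$. We have $U_1=0$. The main step is to bound $U_2$.

\begin{lem}\label{rellich}
Every $z\in\cV_m$ satisfies $|U_2z|^2\le Cm|A_2z|^2$. If $z$ is an eigenvector of $A_2$, then $|U_2z|^2\le Cm\,\cE_2(z)$.
\end{lem}

\begin{proof}
Put $e=\cE_2(z)^{1/2}$, $Y_i=w_i\partial_i$, $M_i=x_iY_i$ and $M=\sum_iM_i$. We test $z$ against
\[
v=Mz-\int Mz\,d\nu\in\cV_{m+2}.
\]
Disjoint blocks are independent under $\nu$, and $|Mz_b|^2\le2(z_b,D_2z_b)$. Hence $|v|\le Ce$.

We first bound $\cE_2(z,v)$ directly. Integration by parts gives
\begin{equation}\label{Mparts}
\EE M_jg=-\EE\big[(1-3x_j^2+x_jw_j\partial_jf)g\big]=O(\EE|g(X)|).
\end{equation}
The $Y_i$ commute, so $Y_iM=w_iY_i+MY_i$. Since $Y_iz$ depends on at most $s+1$ coordinates,
\begin{equation}\label{first}
\cE_2(z,v)=\sum_i\EE\big[w_i(Y_iz)^2+\tfrac12M\{(Y_iz)^2\}\big]=O(e^2).
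\end{equation}

Next we compare top degrees. In one variable,
\[
D_2t^k=-k(k+3)t^{k+2}+\cdots,\qquad Mt^k=-kt^{k+2}+\cdots,
\]
where the omitted terms have degree at most $k$. Also $t^{m+2}$ has no $\phi_{m+1}$ component, by parity. Consider a Legendre basis element of degree $m+2$ in some variable. Its coefficient in $D_2z$ is $m+3$ times its coefficient in $v$. For degree $m+1$ the factor is $m+2$. Thus $D_2z-(m+3)v$ is within distance $|v|$ of $\cV_m$. With $q=(I-\Pi)v$, this gives
\begin{equation}\label{top}
|U_2z-(m+3)q|\le Ce,\qquad|q|\le Ce .
\end{equation}
Now \eqref{compare} and \eqref{top} yield
\[
\cE_2(z,v)=\cE_2(z,\Pi v)+\cE_2(z,q)=[A_2z,v]+(m+3)[q,q]+O(e^2).
\]
Comparing with \eqref{first} and using \eqref{top} again,
\begin{equation}\label{key}
|U_2z|^2\le Cm\big(e^2+\big|[A_2z,v]\big|\big).
\end{equation}
The first claim follows, since $|v|\le Ce\le C|A_2z|$.

If $A_2z=az$, then $e^2=a[z,z]$. By \eqref{key}, the second claim follows once we show $[z,v]=O(|z|^2)$. Write $v_b=Mz_b+\sigma_b$. The corrections $\sigma_b$ come from centering, and are signed sums of boundedly many terms
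\[
\int M_iz_{b'}\,d\nu(x_i)=-\int(1-3x_i^2)z_{b'}\,d\nu(x_i),\qquad i\in b',\ b'\sim b .
\]
Hence $\sum_b|\sigma_b|^2\le C|z|^2$, and these terms contribute $O(|z|^2)$ to $[z,v]$. By symmetry and \eqref{Mparts},
\[
\sum_{b\sim b'}\EE[z_bMz_{b'}]=\tfrac12\sum_{b\sim b'}\EE M(z_bz_{b'})=O(|z|^2).
\]
Lastly $(\Lambda^{-1}z_b,Mz_b)=O(|z_b|^2)$, by integration by parts under $\nu$ and the bound $|M\Lambda^{-1}z_b|\le C|z_b|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{effdim}]
Regard $S_\alpha=L_\alpha A_\alpha^{-1}$, $\Psi$ and the inclusion $J$ as operators from $(\cV_m,[\cdot,\cdot])$ to $L_0^2(p)$. The definition of $R_\alpha$ says that $R_\alpha=JS_\alpha^*$. For $g=A_\alpha z$, \eqref{psi} and \eqref{Afacts} give
\[
\|(S_\alpha-\Psi)g\|\le C\big(\cE_\alpha(z)^{1/2}+|U_\alpha z|\big).
\]
Apply Lemma \ref{rellich}, first to arbitrary $z$ and then to an eigenbasis of $A_\alpha$. We get
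\begin{equation}\label{Sbounds}
\|S_\alpha\|^2\le Cm^{\alpha-1},\qquad\|S_\alpha-\Psi\|_{\HS}^2\le Cm^{\alpha-1}\tau_\alpha .
\end{equation}
Since $(J-\Psi)u=\gamma_1(f,\Lambda^{-1}u)$, summing over the Legendre basis gives $\|J-\Psi\|_{\HS}^2\le C\tau_1$.

The operator $R_\alpha$ is idempotent of rank $N$, so $\|R_\alpha-R_\alpha^*\|_{\HS}^2=2(\cN_\alpha-N)$. In the decomposition
\[
R_\alpha=\Psi\Psi^*+\Psi(S_\alpha-\Psi)^*+(J-\Psi)S_\alpha^*
\]
the first term is self-adjoint. Therefore
\[
0\le\cN_\alpha-N\le4\|\Psi\|^2\|S_\alpha-\Psi\|_{\HS}^2+4\|J-\Psi\|_{\HS}^2\|S_\alpha\|^2\le Cm^{\alpha-1}(\tau_\alpha+\tau_1).
\]
Lemma \ref{trace} completes the proof.
\end{proof}

\section{Proofs: Density Estimation}

Assumption \ref{smooth} now holds, and constants may depend on $G$, $r$ and $Q$. By Sobolev embedding, $\cF$ is compact in $C^1$. So Assumption \ref{local} holds uniformly, $p$ is bounded above and below, and $\|\cdot\|\asymp|\cdot|$ on $\cH$. By \eqref{Sbounds}, $\|R_\alpha\|^2\le Cm^{\alpha-1}$.

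We need some standard polynomial estimates; see \citet{canuto82}. For fixed $j$, the derivatives $\phi_k^{(j)}$ are orthogonal for the weight $(1-t^2)^j$, and
\begin{equation}\label{legendre}
\int(1-t^2)^j(\phi_k^{(j)})^2d\nu=\frac{(k+j)!}{(k-j)!}\quad(k\ge j),\qquad\|\phi_k\|_\infty=\sqrt{2k+1}.
\end{equation}
The Legendre coefficients $c_{kl}$ of each component of $f$ therefore satisfy $\sum(k^{2r}+l^{2r})c_{kl}^2\le C$. For the Legendre truncation $f_m\in\cV_m$ it follows that
\[
|f-f_m|\le Cm^{-r},\qquad\cE_\alpha(f-f_m)\le Cm^{2-2r},\qquad\|f-f_m\|_\infty\le Cm^{2-r}.
\]
Since $R_\alpha f_m=f_m$ and $R_\alpha f$ minimizes $\cE_\alpha(f-\cdot)$,
\begin{equation}\label{bias}
\|f-R_\alpha f\|^2\le Cm^{\alpha-1-2r},\qquad\cE_\alpha(f-R_\alpha f)\le Cm^{2-2r}.
\end{equation}
Every $v\in\cV_m$ satisfies
\begin{equation}\label{inverse}
\|v\|_\infty\le Cm^2|v|,\qquad\|\gamma_\alpha(v,v)\|_\infty\le Cm^4\cE_\alpha(v),\qquad\|L_\alpha v\|^2\le Cm^2\cE_\alpha(v).
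\end{equation}
The first bound is Cauchy--Schwarz, and it holds for any bivariate polynomial $g$ of degree $O(m)$. For $g\ge0$ it implies $\|g\|_\infty\le Cm^4\int g\,d\nu$. Taking $g=\gamma_\alpha(v_b,v_b)$ gives the second bound. For the third, put $u=D_\alpha v\in\cV_{m+2}$ and note that $|u|^2\le(v,D_\alpha v)^{1/2}(u,\Lambda u)^{1/2}\le Cm\,\cE_\alpha(v)^{1/2}|u|$.

With $u=v-f$, Taylor's formula gives $\KL(v)=\int_0^1(1-t)\operatorname{var}_{p_{f+tu}}(u)\,dt$. For $v\in\cV_m$ we have $\|u\|_\infty\le C(m^2\|u\|+m^{2-r})$. Hence
\begin{equation}\label{quad}
2\KL(v)=(1+o(1))\|v-f\|^2\quad\text{uniformly over }v\in\cV_m\text{ with }\|v-f\|=o(m^{-2}).
\end{equation}
Both $m^{1/2-r}$ and $\sqrt{N/n}$ are $o(m^{-2})$.

For a bounded operator $H:L_0^2(p)\to\cV_m$, define $\xi(H)\in\cV_m$ by $\langle\xi(H),g\rangle=(\Pn-\EE)H^*g$. This is linear in $H$, and
\begin{equation}\label{noise}
\EE\|\xi(H)\|^2=\|H\|_{\HS}^2/n .
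\end{equation}
Put $\xi_0=\xi(P)$ and $\xi_\alpha=\xi(R_\alpha)$. Equivalently, $\cE_\alpha(\xi_\alpha,v)=\Pn L_\alpha v$ for all $v\in\cV_m$. Since $R_\alpha P=P$,
\begin{equation}\label{noisediff}
\EE\|\xi_\alpha-\xi_0\|^2=(\cN_\alpha-N)/n .
\end{equation}

\begin{lem}\label{expand}
We have $\|\xi_0\|^2=(1+o_p(1))N/n$, and
\[
\|\widehat f_\alpha-R_\alpha f-\xi_\alpha\|=o_p(\sqrt{N/n}),\qquad\|\widetilde f-Pf-\xi_0\|=o_p(\rho).
\]
\end{lem}

\begin{proof}
Let $k(x,y)$ be the centered kernel of $P$. Then $n\|\xi_0\|^2=n^{-1}\sum_{a,a'}k(X^a,X^{a'})$. This has mean $N$. Its variance is at most $2N+\EE k(X,X)^2/n\le2N+Cm^4N/n$, which proves the first claim.

Drop the subscript $\alpha$, and let $\widehat\cE(u,v)=\Pn\gamma(u,v)$. We use the matrix Chernoff bound \citep{tropp12}. It says that the average of $n$ i.i.d.\ positive semidefinite $N\times N$ matrices, with mean $I$ and norm at most $\kappa$, differs from $I$ in norm by more than $t\in(0,1)$ with probability at most $2Ne^{-nt^2/(3\kappa)}$. In an $\cE$-orthonormal basis, \eqref{inverse} allows $\kappa=Cm^4$. So for all $u,v\in\cV_m$,
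\begin{equation}\label{gram}
\big|(\widehat\cE-\cE)(u,v)\big|\le\epsilon\,\cE(u)^{1/2}\cE(v)^{1/2},\qquad\epsilon=O_p\Big(\sqrt{\frac{m^4\log m}{n}}\Big)=o_p(1/m).
\end{equation}
Define $\eta\in\cV_m$ by $\cE(\eta,v)=\widehat\cE(f-Rf,v)$. The right side has mean zero. The estimating equations $\widehat\cE(\widehat f,v)=\Pn Dv$ become
\[
\widehat\cE(\widehat f-Rf,v)=\cE(\xi+\eta,v).
\]
Summing variances over an $\cE$-orthonormal basis, and using \eqref{bias} and \eqref{inverse}, gives
\[
\EE\,\cE(\xi)\le Cm^2N/n,\qquad\EE\,\cE(\eta)\le Cm^4\cE(f-Rf)/n\le C/n .
\]
By \eqref{gram},
\[
\cE(\widehat f-Rf-\xi)^{1/2}\le\cE(\eta)^{1/2}+\frac{\epsilon}{1-\epsilon}\cE(\xi+\eta)^{1/2}=o_p(\sqrt{N/n}).
\]
With \eqref{basic} this proves the second claim.

The MLE minimizes the strictly convex function $\KL(v)-\langle\xi_0,v\rangle$ on $\cV_m$. Let $v_0=Pf+\xi_0$. By \eqref{quad}, uniformly on the ball $\|v-v_0\|\le\rho$, this function equals $\frac12\|v-v_0\|^2+o_p(\rho^2)$ plus a term free of $v$. By convexity its minimizer exists with probability tending to one and lies within $o_p(\rho)$ of $v_0$.
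\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
We have $\|Pf+\xi_0-f\|^2=\|f-Pf\|^2+\|\xi_0\|^2$. By Theorem \ref{effdim} and \eqref{noisediff}, $\|\xi_1-\xi_0\|=o_p(\sqrt{N/n})$. In view of Lemma \ref{expand} and \eqref{quad}, it remains to show that
\[
\|R_1f-Pf\|=o(\|f-Pf\|)\qquad\text{uniformly over }\cF .
\]

Suppose this fails along a sequence $f^{(m)}$, which we may assume converges in $C^1$. Let $g_m\in\cH$ be $f^{(m)}-Pf^{(m)}$ scaled to have variance one, and let $y_m=R_1g_m$. Here all operators and forms are those of $f^{(m)}$. By supposition $|y_m|\ge c$. Since $g_m$ is uncorrelated with $\cV_m=\Lambda\cV_m$,
\begin{equation}\label{weak}
\cE_1(y_m,v)=-\langle g_m,\gamma_1(f^{(m)},v)\rangle,\qquad v\in\cV_m .
\end{equation}
Taking $v=y_m$ shows that $(y_m,\Lambda y_m)$ is bounded. The eigenvalues of $\Lambda$ tend to infinity, so a subsequence of $y_m$ converges to some $y\neq0$, strongly in $\cH$ and weakly in the norm $(\cdot,\Lambda\cdot)^{1/2}$.

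Under the limiting density, any weak limit of $g_m$ in $\cH$ is uncorrelated with the dense subspace $\cV_\infty$, and hence is zero. Passing to the limit in \eqref{weak} gives $\cE_1(y,v)=0$ for every $v\in\cV_\infty$. Thus $y=0$, a contradiction.
\end{proof}

\begin{lem}\label{endpoints}
Let $d=1$, and let $T$ be the orthogonal projection of $L_0^2(p)$ onto the span of $\pi_{m+1}$ and $\pi_{m+2}$. Uniformly over $g$ in this span,
\[
\|R_2g\|=\big(\tfrac12\sqrt m+O(1)\big)\|g\|.
\]
Moreover $\|R_2(I-P-T)\|^2\le C/m$ and $\|R_2(I-P-T)\|_{\HS}^2\le C$.
\end{lem}

\begin{proof}
Integrate the derivative of $(t\pm1)\pi_k^2p$ against $\nu$. Since $\EE[(X\pm1)\pi_k\pi_k']=k$,
\[
p(\pm1)\pi_k(\pm1)^2=1+2k+\EE[(X\pm1)f'\pi_k^2]=2k+O(1).
\]
The zeros of $\pi_k$ lie in $(-1,1)$, so $\pi_k(\pm1)$ has sign $(\pm1)^k$. Define the endpoint kernels
\[
\kappa_\pm=\sqrt{p(\pm1)}\sum_{k=0}^{m+2}\pi_k(\pm1)\pi_k .
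\]
Their coefficients are $(\pm1)^k\sqrt{2k}+O(k^{-1/2})$ for $k\ge1$. The Gram matrix of $T\kappa_+,T\kappa_-$ is thus $4mI+O(1)$, and that of $P\kappa_+,P\kappa_-$ is $m^2I+O(m)$.

For $v\in\cV_m$, the polynomial $D_2v$ has degree at most $m+2$ and vanishes at $\pm1$. By the reproducing property $\EE[\kappa_\pm D_2v]=0$. Hence
\[
\cE_2(R_2\kappa_\pm,v)=-\EE[\kappa_\pm(1-X^2)^2f'v']\le B\big\{\EE[(1-X^2)^2\kappa_\pm^2]\big\}^{1/2}\cE_2(v)^{1/2}.
\]
The Christoffel--Darboux formula gives
\[
(t\mp1)\kappa_\pm=a\sqrt{p(\pm1)}\,\{\pi_{m+2}(\pm1)\pi_{m+3}-\pi_{m+3}(\pm1)\pi_{m+2}\},
\]
where $a=\EE[X\pi_{m+2}\pi_{m+3}]\in(0,1]$. Thus $\EE[(1-X^2)^2\kappa_\pm^2]\le Cm$. Taking $v=R_2\kappa_\pm$ and using \eqref{basic},
\[
\|R_2T\kappa_\pm+P\kappa_\pm\|=\|R_2\kappa_\pm\|\le C\sqrt m .
\]
The first claim now follows from the two Gram matrices.

For the second, let $g\in\cV_m$, $z=A_2^{-1}g$ and $\psi=(1-t^2)^2z'$. Then $S_2g=-\psi'-f'\psi$, and $\psi'=-D_2z$ has degree at most $m+2$. By \eqref{Afacts} and Lemma \ref{rellich}, $|\psi|+|\psi'|\le C\sqrt m\,|g|$. In one variable $f''$ is bounded. Legendre truncation at degree $m+2$ therefore approximates $f'\psi$ to within $m^{-1}|(f'\psi)'|\le Cm^{-1/2}|g|$. So $\|(I-P-T)S_2\|^2\le C/m$. Taking adjoints gives the operator bound, and the Hilbert--Schmidt bound follows because the rank is at most $m$.
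\end{proof}

\begin{proof}[Proof of Theorem \ref{onevar}]
Write $R_2=P+R_2T+R_2(I-P-T)$. The three terms act on orthogonal subspaces, so Lemma \ref{endpoints} gives $\cN_2=m+2\cdot\frac m4+O(\sqrt m)$.

Put $g=\sum_{j=1}^2(\theta_{m+j}+n^{-1/2}Z_j)\pi_{m+j}$. By the same decomposition, Lemmas \ref{expand} and \ref{endpoints}, and \eqref{noise},
\[
\big\|\widehat f_2-f-\{(Pf-f)+\xi_0+R_2g\}\big\|=o_p(\rho).
\]
The term $Pf-f$ is orthogonal to the other two. The term $R_2g$ lies in a nonrandom plane, and the projection of $\xi_0$ onto that plane is $O_p(n^{-1/2})$. Hence $\langle\xi_0,R_2g\rangle=o_p(m/n+\|R_2g\|^2)$. The expansion of the loss follows from Lemma \ref{endpoints} and \eqref{quad}.

The functions $\pi_{m+1},\pi_{m+2}$ are centered, orthonormal, and bounded by $Cm=o(\sqrt n)$. Lindeberg's theorem gives the normal limit. If $n\|f-Pf\|^2\to0$, then $\sqrt n\,\theta_{m+j}\to0$ and $n\rho^2/m\to1$. The last claim then follows from Theorem \ref{linear}.
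\end{proof}

\begin{proof}[Proof of Theorem \ref{squared}]
\emph{Expansion.} Here $N\asymp m^2$, so Theorem \ref{effdim} and \eqref{noisediff} give $\|\xi_2-\xi_0\|=o_p(\sqrt{N/n})$. The cross term $\langle R_2f-f,\xi_0\rangle$ has mean zero and variance at most $\|R_2f-f\|^2/n$, so it is negligible. The expansion follows from Lemma \ref{expand} and \eqref{quad}. The upper bound on the bias is \eqref{bias}.

\emph{Lower bound on the bias.} Say $\{1,2\}\in E$. For a small fixed $\delta>0$, let $f_0=\delta x_2$. Let $\pi(x_2)$ be $x_2$ standardized under $p_{f_0}$. Let $g$ be $(1-t^2)^r\phi_{m+2}(t)$ minus its $\nu$-mean. Set
\[
F(x)=g(x_1)\pi(x_2),\qquad f=f_0+\delta m^{-r}F .
\]
Leibniz's rule and \eqref{legendre} give $|g^{(j)}|\le Cm^j$ for $j\le r$. So $f\in\cF$ when $\delta$ is small. Since $\int t^2\phi_k^2\,d\nu\le3/5$, Jensen's inequality gives $(g,\phi_{m+2})\ge(2/5)^r$.

Let $R^0$ be the projection $R_2$ of the product density $p_{f_0}$. Let $g_>$ be the part of the Legendre expansion of $g$ above degree $m$, and let $y$ be its univariate $R_2$-projection at the uniform density. By Lemma \ref{endpoints}, $|y|\ge c\sqrt m$ for large $m$.

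Let $A$ represent the form $\cE_2$ of $p_{f_0}$, relative to the covariance, on centered polynomials in $x_1$ of degree at most $m$. Let $(a_l,e_l)$ be orthonormal eigenpairs of the corresponding operator in $x_2$. Write $\pi=\sum_lc_le_l$, so that $\sum_lc_l^2=1$ and $\sum_lc_l^2a_l\le C$. Then
\[
R^0(g_>\pi)=\sum_lc_l\,\{(A+a_l)^{-1}Ay\}(x_1)\,e_l(x_2).
\]
To check this, test against $u(x_1)e_l(x_2)$ with $u$ centered: both $g_>\pi$ and the right side give $c_l(Ay,u)$. By independence, both give zero against every other block, once that block is centered under $p_{f_0}$.

By \eqref{basic}, $A\succeq I/4$, so $|(A+a_l)^{-1}Ay|\ge|y|/(1+4a_l)$. Jensen's inequality now gives $\|R^0(g_>\pi)\|\ge c\sqrt m$. As $R^0$ fixes $(g-g_>)\pi$, we obtain $\|R^0F-F\|\ge c\sqrt m$.

Now $p_f/p_{f_0}=1+O(m^{1/2-r})$ uniformly. Subtracting the equations that define $R_2F$ and $R^0F$ gives
\[
\cE_2(R_2F-R^0F)^{1/2}\le Cm^{1/2-r}\cE_2(F)^{1/2}\le Cm^{3/2-r}.
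\]
Therefore $\|R_2f-f\|=\delta m^{-r}\|R_2F-F\|\ge cm^{1/2-r}$.

\emph{The penalty.} Keep this $f$, and put $\varrho^2=m^{1-2r}+m^2/n$. We have shown that $\|\widehat f_2-f\|\ge c\varrho$ with probability tending to one. Work on the event that $\epsilon\le1/m$ in \eqref{gram}. For $\Delta=\widehat f_2-\widehat f_{2,\lambda}$, the stationarity conditions give
\[
\widehat\cE_2(\Delta,v)=\lambda(\zeta,v),\qquad v\in\cV_m .
\]
Here $|\zeta_b|\le1$, and $\zeta_b$ is the normalized $b$-component of $\widehat f_{2,\lambda}$ whenever that component is nonzero. Taking $v=\Delta$ shows that $\|\Delta\|\le C\cE_2(\Delta)^{1/2}\le C\lambda$.

Suppose $\|\widehat f_{2,\lambda}-f\|$ is below a sufficiently small constant. The $\{2\}$-component of $f$ is $f_0$, so $(\zeta,f_0)\ge|f_0|/2$. Taking $v=f_0$ gives
\[
\tfrac12\lambda|f_0|\le\cE_2(\widehat f_2-f,f_0)-\langle\widehat f_{2,\lambda}-f,L_2f_0\rangle+C\epsilon\lambda .
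\]
The first term on the right does not depend on $\lambda$. By Lemma \ref{expand} it equals $\Pn L_2f_0+o_p(\varrho)=o_p(\varrho)$. Hence $\lambda\le C\|\widehat f_{2,\lambda}-f\|+o_p(\varrho)$, and so
\[
\|\widehat f_2-f\|\le C\|\widehat f_{2,\lambda}-f\|+o_p(\varrho),
\]
uniformly over such $\lambda$. It follows that, for some $c'>0$ and with probability tending to one, $\|\widehat f_{2,\lambda}-f\|\ge c'\varrho$ for every $\lambda\ge0$.

Finally, $\|f_m-f\|=o(\varrho)$. The segment from $f_m$ to $\widehat f_{2,\lambda}$ therefore contains a point $v$ with $\|v-f\|=c'\varrho$. By \eqref{quad}, $2\KL(v)=(1+o(1))(c'\varrho)^2$, while $\KL(f_m)=o(\varrho^2)$. Since $\KL$ is convex, $\KL(\widehat f_{2,\lambda})\ge\KL(v)$, which completes the proof.
\end{proof}

\end{document}
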